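# Kernel Query Bounds for the Rademacher Complexity of Coregularized Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

Coregularization uses unlabeled samples to reduce the Rademacher complexity of multiple kernel learning. Wu and Hu gave two bounds on this complexity. The first needs the full Gram matrices. The second needs only their labeled rows, but the gain it records saturates once the normalized coregularization weight $\Lambda$ exceeds a constant. In this paper, we study how far the second bound can be improved. We count the positions of the Gram matrices that a bound reads, each position being read for all candidate kernels at once. With $m$ labeled and $u\ge m^2$ unlabeled i.i.d. samples, we show that the labeled rows determine the complexity within a factor $1+\varepsilon$, with high probability, for $\Lambda$ up to order $m$ and for arbitrary bounded kernel classes. This range cannot be extended. If $\Lambda$ exceeds a large multiple of $m$, $u\ge\Lambda\ln(e\Lambda)$, and there are $N\ge\Lambda^2$ candidate kernel pairs, then $\Theta(\Lambda\min\{u,\Lambda\ln N\})$ further positions are necessary and sufficient, in the worst case, for any fixed approximation factor. The lower bound holds for adaptive randomized procedures.

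## 1. Introduction

Multiple kernel learning selects a kernel from a prescribed class together with the predictor [2]. Its generalization error can be controlled by the Rademacher chaos complexity of the class [3, 4]. Coregularization trains two predictors and penalizes their disagreement on unlabeled samples. For two fixed kernels, the resulting reduction of the Rademacher complexity was computed in [5, 6].

Wu and Hu [1] combined these two lines of work. Their main bound inverts a matrix built from all pairs of unlabeled samples. They then used Gershgorin's theorem to obtain a second bound, which never evaluates a kernel at two distinct unlabeled samples. The second bound can miss most of the benefit of coregularization. We ask whether this loss comes from Gershgorin's theorem or from the missing kernel values, and how many kernel values are needed to repair it.

The answer depends on the coupling $\Lambda$, which is the total weight of the disagreement penalty relative to the norm penalty. For i.i.d. samples with $u\ge m^2$, the values used by the second bound suffice up to $\Lambda$ of order $m$, however large the kernel classes are. Beyond this range they do not suffice, even for one pair of kernels. For $N\ge\Lambda^2$ kernel pairs and $u\ge\Lambda\ln(e\Lambda)$, a random rectangle with $O(\Lambda)$ rows and $O(\min\{u,\Lambda\ln N\})$ columns is then a worst-case optimal set of positions to read, up to constants. Thus learning the kernel lengthens only one side of the rectangle.

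Section 2 fixes the notation and the query model. Section 3 reviews earlier results and poses the question. Section 4 states our bounds, and Section 5 proves them. Section 6 compares them with existing work, and Section 7 concludes.

## 2. Notations and Definitions

We use the following notation throughout.

(i) Let $\mathbb N_n=\{1,\dots,n\}$. The inputs are $x_1,\dots,x_{m+u}\in\mathcal X$. The labeled ones are indexed by $M=\mathbb N_m$ and the unlabeled ones by $U=\{m+1,\dots,m+u\}$. The $\sigma_i$ are independent Rademacher variables.

(ii) Let $\mathcal K$ and $\mathcal K'$ be classes of positive semidefinite kernels whose diagonals are bounded by $\kappa^2$ and $\kappa'^2$, respectively. Suprema over these classes are assumed to be measurable.

(iii) For regularization parameters $\gamma_1,\gamma_2,\lambda>0$, put
$$b=\frac{\kappa^2}{\gamma_1}+\frac{\kappa'^2}{\gamma_2},\qquad \Lambda=\lambda ub. \tag{1}$$
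We call $\Lambda$ the *coupling* and assume $\Lambda\ge1$.

(iv) For $\theta=(K_1,K_2)\in\mathcal K\times\mathcal K'$, let $\mathcal H_\theta$ be the product of the two reproducing kernel Hilbert spaces. For $w=(f,g)\in\mathcal H_\theta$ and an index set $W$, put
$$\|w\|^2=\gamma_1\|f\|_{K_1}^2+\gamma_2\|g\|_{K_2}^2,\qquad \Psi_W(w)=\|w\|^2+\lambda\sum_{j\in W}(f(x_j)-g(x_j))^2 .$$

(v) For an index set $S$, let
$$\mathcal L_\theta(S)=\operatorname{span}\{K_1(x_i,\cdot):i\in S\}\times\operatorname{span}\{K_2(x_i,\cdot):i\in S\}.$$

**Definition 1 (Full and Restricted Rademacher Complexities).** For index sets $I$ and $W$, let
$$F(I,W)=E_\sigma\sup_\theta\ \sup_{w\in\mathcal H_\theta,\ \Psi_W(w)\le1}\ \sum_{i\in I}\sigma_i\,\frac{f(x_i)+g(x_i)}2 .$$
Let $F(I,W,S)$ be the same quantity with $w$ restricted to $\mathcal L_\theta(S)$. For $J\subseteq U$, define
$$\mathcal R=\frac1mF(M,U),\qquad \mathcal R_J=\frac1mF(M,U,M\cup J). \tag{2}$$

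Thus $\mathcal R$ is the empirical Rademacher complexity of the class of predictors studied in [1]. It is nonincreasing in $\lambda$, and $\mathcal R_J\le\mathcal R$. The number $\mathcal R_J$ is determined by the rows of the Gram matrices indexed by $M\cup J$.

**Definition 2 (Rademacher Chaos Complexity)** [1, 3]. For points $z_1,\dots,z_n\in\mathcal X$, let
$$\mathcal U_n(\mathcal K)=E_\sigma\sup_{K\in\mathcal K}\frac1n\sum_{i<j}\sigma_i\sigma_jK(z_i,z_j).$$
We write $\chi=1+\sup\max\{\mathcal U_n(\mathcal K),\mathcal U_n(\mathcal K')\}$, where the supremum runs over all $n$ and all $z_1,\dots,z_n$.

**Definition 3 (Accurate Procedure).** The *entry* $(i,j)$ is the list of values $K(x_i,x_j)$, $K\in\mathcal K\cup\mathcal K'$. A *procedure* knows the kernel classes and all parameters, but sees the inputs only through entries. The labeled rows ($i\in M$) and the diagonal are free. Every other entry costs one *query*. Queries may be adaptive and randomized, and computation is unrestricted.

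For $\rho>1$, a procedure is *$\rho$-accurate* if its output $B$ satisfies $\mathcal R\le B\le\rho\mathcal R$ with probability at least $2/3$. When the sample is random, this probability includes the draw of the sample.

## 3. Related Work

Let $L$ be a loss with the bound $L_{\sup}$ and the local Lipschitz constant $L^{\rm loc}_{\sup}$ defined in [1]. By Lemmas 2 and 3 there, with probability at least $1-\delta$, every predictor $h=(f+g)/2$ with $\Psi_U(f,g)\le1$ satisfies
$$E\,L(h(X),Y)-\frac1m\sum_{i\in M}L(h(x_i),y_i)\le 2L^{\rm loc}_{\sup}\,\mathcal R+3L_{\sup}\sqrt{\frac{\ln(2/\delta)}{2m}}. \tag{3}$$
With $K^\pm=K_1/\gamma_1\pm K_2/\gamma_2$, Theorem 1 of [1] then rests on the estimate
$$\mathcal R^2\le\frac1{4m}\Big\{\frac{2\,\mathcal U_m(\mathcal K)}{\gamma_1}+\frac{2\,\mathcal U_m(\mathcal K')}{\gamma_2}+b-\frac1mE_\sigma\inf_\theta\sigma^TK^-_{MU}(\lambda^{-1}I+K^+_{UU})^{-1}K^-_{UM}\sigma\Big\}. \tag{4}$$
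The last coefficient is printed in [1] as $1/\sqrt m$. We use $1/m$, which is what Equation (53) there gives.

Corollary 1 of [1] replaces $K^+_{UU}$ in (4) by $ubI$. We call the result the *Gershgorin bound*. It makes no queries. Since $K^+_{UU}\preceq ubI$, we have
$$(\lambda^{-1}+ub)^{-1}I\preceq2\,(ubI+K^+_{UU})^{-1}.$$
Hence, at every coupling, the term that it subtracts is at most twice the term that (4) subtracts at $\Lambda=1$.

Working with part of a Gram matrix is well studied when the kernels are fixed. Brefeld et al. [7] proposed to expand coregularized predictors over the labeled samples only, which is the restriction in $\mathcal R_\emptyset$. Analyses of uniform Nyström sampling [8, 9] use, in the worst case, order $\Lambda$ rows times a logarithm for a ridge parameter $1/\Lambda$. A union bound over $N$ kernels gives order $\Lambda\ln(e\Lambda N)$ rows. Lower bounds on the number of kernel evaluations needed to train with one kernel were proved by Cesa-Bianchi, Mansour, and Shamir [10] and by Fernandez, Woodruff, and Yasuda [11]. Definition 3 adapts their model to kernel classes.

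These results do not say how the required number of entries depends on the kernel classes, or when the labeled rows are enough. We address both questions next.

## 4. Query Bounds and Generalization Bounds

Our main result is the following lower bound.

**Theorem 1.** *For every $\rho>1$ there is $c=c(\rho)>0$ with the following property. Let $m,u,N$ be positive integers, let $\Lambda$ satisfy $m\le c\Lambda$ and $u\ge\Lambda\ln(e\Lambda)$, and put*
$$n_*=\min\{u,\Lambda\ln(eN)\}.$$
*There are classes $\mathcal K,\mathcal K'$ of unit-diagonal kernels on a finite set, with $|\mathcal K||\mathcal K'|\le N$, and a finite family of distributions, for which the following holds. With $\gamma_1=\gamma_2=1$, at coupling $\Lambda$ or any larger coupling, no procedure of either kind below is $\rho$-accurate on i.i.d. samples from every distribution in the family:*

*(a) a procedure that makes at most $c\min\{\Lambda,\sqrt N\}\,n_*$ queries;*

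*(b) a procedure whose queries involve at most $c\,n_*$ unlabeled samples.*

For the upper bounds, let $\varepsilon,\delta\in(0,1)$ and
$$q(\Lambda,\varepsilon,\delta)=2\Big\lceil\frac{4\Lambda}{\varepsilon}\Big\rceil\Big\lceil\log_2\frac4{\varepsilon\delta}\Big\rceil . \tag{5}$$

**Theorem 2.** *Let the kernel classes and the sample be arbitrary, and let $N=|\mathcal K||\mathcal K'|\le\infty$.*

*(a) Let $J$ be a uniformly random subset of $U$ of a given size, at least $\min\{u,q(\Lambda,\varepsilon,\delta)\}$. Then $\mathcal R_J\le\mathcal R\le(1+\varepsilon)\mathcal R_J$ with probability at least $1-\delta$.*

*(b) For every $\rho>1$, there is a $\rho$-accurate nonadaptive procedure whose number of queries is at most*
$$C(\rho)\,\Lambda\min\{u,\ \Lambda\ln(e\Lambda N),\ \Lambda\chi\ln^3(eu)\}.$$

**Theorem 3.** *There is an absolute constant $C_0\ge2$ with the following property. Let the kernel classes be arbitrary, let the inputs be i.i.d., and put $m_0=C_0\Lambda\varepsilon^{-2}\ln(2/(\varepsilon\delta))$. If $m\ge m_0$ and $u\ge\Lambda m_0$, then with probability at least $1-\delta$,*
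$$\mathcal R_\emptyset\le\mathcal R\le(1+\varepsilon)\mathcal R_\emptyset .$$

**Corollary 1.** *Fix $\rho>1$, and let $m\le c(\rho)\Lambda$ and $u\ge\Lambda\ln(e\Lambda)$. Up to constants depending on $\rho$, the worst-case number of queries needed for $\rho$-accuracy is*

*(a) $\Lambda\min\{u,\Lambda\ln N\}$ over classes with at most $N$ kernel pairs, if $N\ge\Lambda^2$;*

*(b) $\Lambda u$ over all bounded classes;*

*(c) between $\Lambda\min\{u,\Lambda\chi_0\}$ and $\Lambda\min\{u,\Lambda\chi_0\ln^3(eu)\}$ over classes with $\chi\le\chi_0$, if $\chi_0/\ln(e\Lambda)$ exceeds a sufficiently large absolute constant.*

*These orders are the same for i.i.d. samples and for arbitrary samples.*

**Corollary 2.** *In the setting of (3), let $u\ge m^2$, and suppose that*
$$\Lambda_0=\min\Big\{\Lambda,\ \frac{\varepsilon^2m}{C_0\ln(2/(\varepsilon\delta))}\Big\}\ge1 .$$
*Then, with probability at least $1-2\delta$, inequality (3) holds with $\mathcal R$ replaced by $(1+\varepsilon)\mathcal R_\emptyset$, where $\mathcal R_\emptyset$ is computed at coupling $\Lambda_0$. This bound uses only the labeled rows.*

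## 5. Proofs

We first give four lemmas. For a fixed pair $\theta$ and $j\in U$, put
$$\phi_j=b^{-1/2}\big(K_1(x_j,\cdot)/\gamma_1,\ -K_2(x_j,\cdot)/\gamma_2\big),\qquad T=\frac1u\sum_{j\in U}\phi_j\otimes\phi_j,\qquad A=I+\Lambda T .$$
By the reproducing property,
$$\|\phi_j\|\le1,\qquad f(x_j)-g(x_j)=\sqrt b\,\langle w,\phi_j\rangle,\qquad \Psi_U(w)=\langle w,Aw\rangle . \tag{6}$$

The first lemma combines Maurey's sampling argument [12] with the energy decrement used to analyze the randomized Kaczmarz method [13].

**Lemma 1.** *Fix $\theta$ and $w\in\mathcal H_\theta$, and let $J$ be as in Theorem 2(a). With probability at least $1-\varepsilon\delta/4$, there is $w'\in\mathcal L_\theta(M\cup J)$ whose two components agree with those of $w$ on the labeled inputs, and which satisfies $\Psi_U(w')\le(1+\varepsilon)\Psi_U(w)$.*

*Proof.* Let $V_0=\mathcal L_\theta(M)$. Adding an element of $V_0^\perp$ does not change the values on the labeled inputs. We may therefore assume that $w$ minimizes $\Psi_U$ on $w+V_0^\perp$. Then $Aw\in V_0$.

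Let $k=\lceil4\Lambda/\varepsilon\rceil$, and draw $j_1,\dots,j_{2k}$ independently and uniformly from $U$. Let $V_t=V_0+\operatorname{span}\{\phi_{j_1},\dots,\phi_{j_t}\}$, and let $e_t$ be the component of $w$ orthogonal to $V_t$. The vector
$$Aw-\frac\Lambda k\sum_{t\le k}\langle w,\phi_{j_t}\rangle\phi_{j_t}$$
lies in $V_k$ and has mean $Aw-\Lambda Tw=w$. Bounding its variance gives
$$E\|e_k\|^2\le\frac{\Lambda^2}k\langle w,Tw\rangle\le\frac\varepsilon4\Psi_U(w). \tag{7}$$

Next, $w-e_t+\langle e_t,\phi_{j_{t+1}}\rangle\phi_{j_{t+1}}$ lies in $V_{t+1}$. Since $\|\phi_j\|\le1$, it follows that
$$\|e_{t+1}\|^2\le\|e_t\|^2-\langle e_t,\phi_{j_{t+1}}\rangle^2 .$$
Taking expectations and summing, we get $\sum_{t=k}^{2k-1}E\langle e_t,Te_t\rangle\le E\|e_k\|^2$. By (7), some fixed $t\in[k,2k)$ therefore satisfies
$$E\,\Psi_U(e_t)\le(1+\Lambda/k)\,E\|e_k\|^2\le\frac\varepsilon2\Psi_U(w).$$
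Put $w'=w-e_t\in V_t$. Because $e_t\perp V_0$ and $Aw\in V_0$, the labeled values are unchanged and $\Psi_U(w')=\Psi_U(w)+\Psi_U(e_t)$. By Markov's inequality, the $2k$ draws yield a suitable $w'$ with probability at least $1/2$.

The $q(\Lambda,\varepsilon,\delta)$ draws in (5) form $\lceil\log_2(4/(\varepsilon\delta))\rceil$ independent groups of size $2k$. All groups fail with probability at most $\varepsilon\delta/4$. Finally, $J$ can be generated by adding uniformly chosen new indices to the set of indices drawn, which only enlarges the span. □

The next lemma replaces a union bound over kernels by an average over signs. Write $v(w)=((f(x_i)+g(x_i))/2)_{i\in M}$.

**Lemma 2.** *Fix the sample, and let $\mathcal V$ be a random subset of $\mathbb R^m$ containing $0$. Suppose that, for every $\theta$ and every $w\in\mathcal H_\theta$ with $\Psi_U(w)\le1$,*
$$P\big(v(w)/\sqrt{1+\varepsilon}\notin\mathcal V\big)\le\varepsilon\delta/4 .$$
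*Then $m\mathcal R\le(1+\varepsilon)E_\sigma\sup_{v\in\mathcal V}\sigma^Tv$ with probability at least $1-\delta$.*

*Proof.* We may assume $\mathcal R>0$. Note that $(1-\varepsilon/4)\sqrt{1+\varepsilon}>1$. For each sign vector $\sigma$, we can thus fix a kernel pair and a feasible $w_\sigma$ so that the numbers $a_\sigma=\sigma^Tv(w_\sigma)$ are nonnegative and
$$(1-\varepsilon/4)\sqrt{1+\varepsilon}\;E_\sigma a_\sigma\ge m\mathcal R .$$
Call $\sigma$ lost if $v(w_\sigma)/\sqrt{1+\varepsilon}\notin\mathcal V$. By Markov's inequality, with probability at least $1-\delta$, the lost sign vectors contribute at most a fraction $\varepsilon/4$ of $E_\sigma a_\sigma$. On this event,
$$E_\sigma\sup_{v\in\mathcal V}\sigma^Tv\ge\frac{1-\varepsilon/4}{\sqrt{1+\varepsilon}}\,E_\sigma a_\sigma\ge\frac{m\mathcal R}{1+\varepsilon}. \qquad\square$$

We now construct the kernels for Theorem 1. Let $0<\eta\le1/2$ and $\tau=\sqrt{1-\eta^2}$. Let $D,G,H,k$ be positive integers with $D\ge2$, $G\le D$, and $4^{k-1}GH\le N$. An input $x$ consists of

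- an identifier $\operatorname{id}(x)\in\mathbb N_{100(m+u)^2}$;
- a color $\operatorname{col}(x)\in\mathbb N_D$;
- a cell $\operatorname{cell}(x)\in\mathbb N_k$;
- bits $t_{a,l}(x)\in\{0,1\}$, for $a\in\mathbb N_G$ and $l\in\mathbb N_H$.

Take orthonormal vectors $\mathbf e_0,\mathbf e_1,\mathbf e'_1,\mathbf e'_2,\dots$. For each $(a,l)$, the inputs fall into three types, with unit feature vectors
$$\varphi_{a,l}(x)=\begin{cases}\mathbf e_1&\text{if }\operatorname{col}(x)=a\quad(\textit{anchor}),\\ \tau\mathbf e_0+\eta\mathbf e_1&\text{if }\operatorname{col}(x)\ne a,\ t_{a,l}(x)=1\quad(\textit{marked}),\\ \tau\mathbf e_0+\eta\mathbf e'_{\operatorname{id}(x)}&\text{otherwise}\quad(\textit{plain}).\end{cases} \tag{8}$$
For $s\in\{-1,1\}^k$, write $s(x)=s_{\operatorname{cell}(x)}$. Define
$$\mathcal K=\{s(x)s(x')\}_s,\qquad \mathcal K'=\{s(x)s(x')\langle\varphi_{a,l}(x),\varphi_{a,l}(x')\rangle\}_{s,a,l}. \tag{9}$$
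Since $s$ and $-s$ give the same kernel, there are at most $N$ pairs. We take $\gamma_1=\gamma_2=1$, so that $b=2$, and put
$$r=\sqrt{\min\{1,\ln(eN)/m\}}.$$

When identifiers are distinct, a marked point can be told from a plain point only by pairing it with an anchor or with another marked point. Nevertheless, the marked points decide the size of $\mathcal R$.

**Lemma 3.** *For the classes (9), the following statements hold.*

*(a) Suppose that $\lambda\le1$ and that all sample identifiers are distinct. Suppose also that, for every $(a,l)$, each type contains at least $4/(\lambda\eta^4)$ unlabeled samples. Then $\mathcal R\le7\eta r$.*

*(b) Suppose that, for some $(a,l)$, no sample is marked. Let $m_\nu$ be the number of labeled samples in cell $\nu$. Then, for every $\lambda$,*
$$\mathcal R\ge\frac1{\sqrt8\,m}\sum_{\nu\in\mathbb N_k}\sqrt{m_\nu}.$$

*Proof.* (a) A pair with $\Psi_U(f,g)\le1$ has the form $f=\alpha s$ and $g=s'\langle\beta,\varphi_{a,l}\rangle$, with $\|\beta\|\le1$. Write $\beta_0,\beta_1,\beta'_z$ for the coordinates of $\beta$. Since $\big||f|-|g|\big|\le|f-g|$, the vector $(|f(x_j)|-|g(x_j)|)_{j\in U}$ has Euclidean norm at most $\lambda^{-1/2}$. The terms $\eta\beta'_{\operatorname{id}(x_j)}$ at the plain points form a vector of norm at most $\eta\le\lambda^{-1/2}$. Restricting to each type in turn, we find that each of
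$$|\beta_1|,\qquad|\tau\beta_0+\eta\beta_1|,\qquad|\tau\beta_0|$$
differs from $|\alpha|$ by at most $2\lambda^{-1/2}(4/(\lambda\eta^4))^{-1/2}=\eta^2$.

If $\eta|\beta_1|\le|\tau\beta_0|$, the last two numbers differ by exactly $\eta|\beta_1|$, so $|\beta_1|\le2\eta$. Otherwise,
$$|\beta_1|\le|\tau\beta_0|+2\eta^2\le\eta|\beta_1|+2\eta^2,$$
and again $|\beta_1|\le2\eta$. Hence $|\alpha|$, $|\tau\beta_0|$, and $|\beta_1|$ are all at most $3\eta$. Now
$$f+g=\alpha\,s+\tau\beta_0\,s'\mathbf 1_{\text{not anchor}}+\beta_1\,s'(\mathbf 1_{\rm anchor}+\eta\mathbf 1_{\rm marked})+\eta\,s'\beta'_{\rm id}\mathbf 1_{\rm plain}.$$
Each of the first three terms is one of these coefficients times a member of a symmetric family of at most $2N$ functions bounded by $1$. By Massart's finite class lemma, the expected maximal Rademacher sum of such a family is at most $\min\{m,\sqrt{2m\ln(2N)}\}\le\sqrt2\,mr$. By the Cauchy–Schwarz inequality, the last term contributes at most $\eta\sqrt m\le\eta mr$. Therefore $\mathcal R\le(9\sqrt2+1)\eta r/2\le7\eta r$.

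(b) Take $s'=s$, $\alpha=\tau\beta_0=\beta_1=1/2$, and all $\beta'_z=0$. Then $f=g=s/2$ on the whole sample, and $\Psi_U(f,g)\le(2+\tau^{-2})/4\le1$. Optimize the sign in each cell and apply Khintchine's inequality $E|\sigma_1+\dots+\sigma_n|\ge\sqrt{n/2}$. □

Let $p=1/D$. Under the distribution $P_0$, all components of an input are independent. The identifier, color, and cell are uniform, and each bit equals $1$ with probability $p$. The distribution $P_{a,l}$ is the same, except that $t_{a,l}=0$.

Let $\omega$ collect the identifiers, colors, and cells of all samples, together with the random choices of the procedure. It has the same law under all these distributions. The *transcript* of a run is the sequence of entries seen, including the free ones. The next lemma is a second-moment calculation for a mixture of alternatives.

**Lemma 4.** *Fix $a\in\mathbb N_G$. Fix $\omega$ for which all identifiers are distinct and no labeled sample has color $a$. Suppose that one of the following holds for every run with this $\omega$:*

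*(a) there are at most $Q$ queries, at most $Q_a$ of them involve a sample of color $a$, and $2p(m+Q_a)+2p^2Q\le\ln(2H)/200$;*

*(b) the queries involve at most $n$ samples, and $2p(m+n)\le\ln(2H)/200$.*

*Then, given $\omega$, the law of the transcript under $P_0$ is within total variation distance $0.05$ of the average over $l\in\mathbb N_H$ of its laws under $P_{a,l}$.*

*Proof.* Given $\omega$, the procedure is deterministic. A possible transcript occurs exactly when, for every $(a',l')$, the sequence $(t_{a',l'}(x_i))_i$ is consistent with the recorded inner products of $\varphi_{a',l'}$. These sequences are independent, so the probability of the transcript is a product over $(a',l')$.

Let $\pi_l$ be the factor belonging to $(a,l)$ under $P_0$. The likelihood ratio of $P_{a,l}$ to $P_0$ is $Y_l=1/\pi_l$ if the zero sequence is consistent for $(a,l)$, and $Y_l=0$ otherwise. For $l\ne l'$, the product $Y_lY_{l'}$ is also a likelihood ratio, namely that of the distribution with $t_{a,l}=t_{a,l'}=0$. Hence
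$$E_0Y_l=1,\qquad E_0Y_lY_{l'}=1\quad(l\ne l'). \tag{10}$$

Suppose that the zero sequence is consistent for $(a,l)$. By (8), any other sequence is consistent as well, provided that

1. its bit is $0$ at every labeled sample;
2. its bit is $0$ at every nonanchor that was queried against an anchor;
3. no query has bit $1$ at both ends.

Indeed, under the first condition all labeled samples are plain, so the labeled rows do not depend on the remaining bits. The other two conditions fix the queried values, and the diagonal is constant.

The conditions on the individual samples and queries are decreasing events in independent bits. By Harris' inequality [17], the probability that they all hold is at least the product of their probabilities. In case (a), this gives $\pi_l\ge(1-p)^{m+Q_a}(1-p^2)^Q$. In case (b), requiring bit $0$ at all labeled and queried samples gives $\pi_l\ge(1-p)^{m+n}$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, both cases yield $Y_l\le(2H)^{1/200}$.

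By (10) and Bernoulli's inequality,
$$E_0\Big(\frac1H\sum_lY_l-1\Big)^2\le\frac{(2H)^{1/200}-1}{H}\le\frac{2H-1}{200H}\le0.01 .$$
The total variation distance is at most half the square root of this quantity. □

*Proof of Theorem 1.* Put $\eta=1/(700\rho)$ and $d=n_*/\Lambda\ge1$, and choose
$$D=\Big\lfloor\frac{\eta^4\Lambda}{32}\Big\rfloor,\quad G=\min\{D,\lfloor\sqrt N\rfloor\},\quad H=\lfloor e^{(d-1)/4}\rfloor,\quad k=1+\Big\lfloor\frac{\log_2N}8\Big\rfloor .$$
Both $H$ and $4^{k-1}$ are at most $N^{1/4}$, so $4^{k-1}GH\le N$. Moreover, $k\ge\ln(eN)/9$ and $\ln(2H)\ge\max\{\ln2,(d-1)/4\}\ge d/6$. If $c\le\eta^4/6400$, then
$$D\ge\frac{\eta^4\Lambda}{64}\ge100m,\qquad G\ge\frac{\eta^4}{64}\min\{\Lambda,\sqrt N\}. \tag{11}$$
The family of distributions consists of $P_0$ and all $P_{a,l}$.

*Step 1: the complexity under $P_0$.* Let $\lambda=\Lambda/(2u)\le1$. For each $(a,l)$, every type has probability at least $p/2$. By Chernoff's inequality, the probability that some type of some $(a,l)$ contains fewer than $pu/4$ unlabeled samples is at most $3GHe^{-pu/16}$. This is below $0.01$, because $G,H\le e^{u/\Lambda}$ and $pu/16\ge32u/\Lambda$. Also, $pu/4\ge4/(\lambda\eta^4)$. By Lemma 3(a), outside an event of probability $0.01$, distinct identifiers imply
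$$\rho\mathcal R\le r/100. \tag{12}$$
By monotonicity, the same holds for every larger $\lambda$.

*Step 2: the complexity under $P_{a,l}$.* We have
$$E\sum_\nu m_\nu^2\le m+m^2/k\le10m/r^2 .$$
With probability at least $0.99$, the sum is thus at most $1000m/r^2$. Hölder's inequality gives $\sum_\nu\sqrt{m_\nu}\ge m^{3/2}(\sum_\nu m_\nu^2)^{-1/2}$. By Lemma 3(b), with probability at least $0.99$,
$$\mathcal R\ge r/\sqrt{8000}>r/100. \tag{13}$$

*Step 3: a neglected color.* We use a stopping argument of the kind familiar from bandit lower bounds [16]. In case (a), let $Q=c\min\{\Lambda,\sqrt N\}n_*$. Each query involves at most two colors. Hence, for some $a\in\mathbb N_G$, the expected number of queries involving color $a$ under $P_0$ is at most $2Q/G$. Stop the procedure just before this number would exceed $Q_a=200Q/G$. In case (b), take $a=1$ and omit this rule.

In both cases, also stop at the outset if two identifiers coincide or if a labeled sample has color $a$. Under $P_0$, each reason for stopping has probability at most $0.01$.

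By (11) and $p\le1/G$,
$$pm\le64c\eta^{-4},\qquad p^2Q\le pQ/G\le64^2c\eta^{-8}d,\qquad p\,cn_*\le64c\eta^{-4}d .$$
Since $d\ge1$ and $\ln(2H)\ge d/6$, Lemma 4 applies to the stopped procedure once $c$ is small enough in terms of $\rho$.

*Step 4: conclusion.* Suppose that the procedure is $\rho$-accurate under $P_0$. Let $\mathcal E$ be the event that it is not stopped and outputs $B\le r/100$. By (12), $\mathcal E$ has probability at least $2/3-0.04$ under $P_0$.

The event $\mathcal E$ is determined by $\omega$ and the stopped transcript. Averaging Lemma 4 over $\omega$, we find an $l$ for which $\mathcal E$ has probability at least $2/3-0.09$ under $P_{a,l}$. By (13), under $P_{a,l}$ we then have $B<\mathcal R$ with probability at least $2/3-0.1>1/3$. The procedure is therefore not $\rho$-accurate under $P_{a,l}$. □

*Proof of Theorem 2.* (a) Let $\mathcal V$ consist of all $v(w)$ with $w\in\mathcal L_\theta(M\cup J)$ and $\Psi_U(w)\le1$, for some $\theta$. Lemma 1 verifies the hypothesis of Lemma 2, which gives the claim.

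(b) Take $\delta=1/9$ and $\varepsilon\in(0,1)$ with $(1+\varepsilon)^{5/2}\le\rho$. For a sufficiently large $C_1=C_1(\rho)$, put
$$n=\big\lceil C_1\Lambda\min\{\ln(e\Lambda N),\ \chi\ln^3(eu)\}\big\rceil .$$
If $n\ge u$, output $(1+\varepsilon)\mathcal R_J$ from part (a), using at most $q(\Lambda,\varepsilon,\delta)\,u$ queries.

Otherwise, replace the unlabeled sample by $n$ independent uniform draws from it, and replace $\lambda$ by $\lambda u/n$. The coupling is unchanged. Denote the new penalty and complexities by $\Psi'$, $\mathcal R'$, and $\mathcal R'_J$.

For a fixed $w$ with $\Psi_U(w)\le1$, the variable $\Lambda\langle w,\phi_j\rangle^2$, with $j$ uniform in $U$, lies in $[0,\Lambda]$ and has mean at most $1$. By Chebyshev's inequality,
$$P(\Psi'(w)>1+\varepsilon)\le\frac{\Lambda}{n\varepsilon^2}\le\frac{\varepsilon\delta}4 .$$
Lemma 2 gives $\mathcal R\le(1+\varepsilon)\mathcal R'$ with probability at least $1-\delta$.

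We next show that, with probability at least $1-\delta$,
$$\Psi_U(w)\le(1+\varepsilon)\Psi'(w)\quad\text{for all }\theta\text{ and }w\in\mathcal H_\theta. \tag{14}$$

Suppose first that the minimum defining $n$ is $\ln(e\Lambda N)$. We use the following inequality [14, Theorem 7.7.1]. Let $X_t$ be independent centered symmetric matrices with $X_t\preceq\ell I$ and $\sum_tEX_t^2\preceq\Sigma$. Then, for $y\ge\|\Sigma\|^{1/2}+\ell/3$,
$$P\Big(\lambda_{\max}\Big(\sum_tX_t\Big)\ge y\Big)\le\frac{4\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{y^2/2}{\|\Sigma\|+\ell y/3}\Big).$$
Fix $\theta$ and work on the span of the $\phi_j$, which we may assume is nonzero. For the drawn indices $j_t$, take
$$X_t=\frac\Lambda nA^{-1/2}(T-\phi_{j_t}\otimes\phi_{j_t})A^{-1/2},\qquad \ell=\frac\Lambda n,\qquad \Sigma=\frac\Lambda n(\Lambda TA^{-1}+\Pi),$$
where $\Pi$ is any rank-one orthogonal projection. Then $\Lambda/n\le\|\Sigma\|\le2\Lambda/n$ and $\operatorname{tr}\Sigma/\|\Sigma\|\le\Lambda+1$. Taking $y=\varepsilon/2$ and a union bound over $\theta$, we get $\Psi'\ge(1-\varepsilon/2)\Psi_U$ with probability at least $1-\delta$. This implies (14).

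In the other case we use [15, Theorem 1] for the squared loss. It concerns a class of functions into $[-1,1]$ whose Rademacher complexity on any $n$ points is at most $\mathfrak R$. With probability at least $1-\delta$, every member $h$ satisfies
$$Eh^2\le\hat Eh^2+C\big(\sqrt{\Delta\,\hat Eh^2}+\Delta\big),\qquad\Delta=\mathfrak R^2\ln^3n+\frac{\ln(1/\delta)}n,$$
where $\hat E$ is the mean over $n$ i.i.d. points and $C$ is absolute. Apply this to the symmetric class of all $h=(f-g)/\sqrt b$ with $\|w\|\le1$, under the uniform distribution on $U$. By Jensen's inequality,
$$\mathfrak R^2\le\sup_{z_1,\dots,z_n}\frac1{bn^2}E_\sigma\sup_\theta\sum_{i,j}\sigma_i\sigma_jK^+(z_i,z_j)\le\frac{2\chi}n .$$
For large $C_1$, we obtain $Eh^2\le(1+\varepsilon)\hat Eh^2+\varepsilon/\Lambda$. This is (14) for $\|w\|=1$, and the general case follows by homogeneity.

Inequality (14) gives $\mathcal R'\le\sqrt{1+\varepsilon}\,\mathcal R$. Finally, apply part (a) to the new sample and output $B=(1+\varepsilon)^2\mathcal R'_J$. With probability at least $1-3\delta=2/3$, we have $\mathcal R\le B\le(1+\varepsilon)^{5/2}\mathcal R$. At most $q(\Lambda,\varepsilon,\delta)\,n$ queries are made. □

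*Proof of Theorem 3.* Put $\varepsilon'=\varepsilon/4$, $n=\lceil1/\varepsilon'\rceil+1$, and $q=q(2\Lambda,\varepsilon',\delta/n)$. For large $C_0$, we have $nq\le m_0$. Hence $m\ge nq$ and
$$\lambda bq=\Lambda q/u\le1/n\le\varepsilon' .$$
Partition $M$ into fixed sets $M_1,\dots,M_n$ of size at least $q$. Fix subsets $J_t\subseteq M_t$ of size $q$, and put $I_t=M\setminus M_t$ and $W_t=U\cup J_t$.

Each labeled index lies in exactly $n-1$ of the sets $I_t$. Also, $\Psi_{W_t}\le(1+\lambda bq)\Psi_U$, since $(f(x)-g(x))^2\le b\|w\|^2$ for every $x$. Therefore
$$F(M,U)\le\frac1{n-1}\sum_tF(I_t,U)\le\frac{\sqrt{1+\varepsilon'}}{n-1}\sum_tF(I_t,W_t). \tag{15}$$

For a subset $J\subseteq W_t$ of size $q$, consider the event
$$F(I_t,W_t)>(1+\varepsilon')F(I_t,W_t,I_t\cup J). \tag{16}$$
Permuting the inputs indexed by $W_t$ preserves the law of the sample, so the probability of (16) does not depend on $J$. Apply Theorem 2(a) with $I_t$ as the labeled set and $W_t$ as the unlabeled set. Its coupling is $\lambda b(u+q)\le2\Lambda$. The theorem shows that the average of this probability over $J$ is at most $\delta/n$. In particular, the probability is at most $\delta/n$ for $J=J_t$.

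Thus, with probability at least $1-\delta$, every $t$ satisfies
$$\frac{F(I_t,W_t)}{1+\varepsilon'}\le F(I_t,W_t,I_t\cup J_t)\le F(I_t,U,M)\le F(M,U,M).$$
The second inequality enlarges the feasible set. The third is Jensen's inequality applied to the signs indexed by $M_t$. Substituting into (15) and using $n/(n-1)\le1+\varepsilon'$, we obtain
$$\mathcal R\le(1+\varepsilon')^{5/2}\mathcal R_\emptyset\le(1+\varepsilon)\mathcal R_\emptyset. \qquad\square$$

*Proof of Corollary 1.* The upper bounds follow from Theorem 2(b), because $\ln(e\Lambda N)=O(\ln N)$ in part (a). The lower bound in (a) is Theorem 1(a). Taking $N$ large gives the lower bound in (b).

For (c), unit-diagonal classes with at most $N$ pairs satisfy $\chi\le C_2\ln(eN)$ for an absolute constant $C_2$, by the finite class bound for the chaos complexity [3]. Apply Theorem 1(a) with $N=\lfloor e^{\chi_0/C_2-1}\rfloor$. Under the assumption on $\chi_0$, we have $N\ge\Lambda^2$ and $\ln(eN)\ge\chi_0/(2C_2)$. □

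*Proof of Corollary 2.* Lowering the coupling to $\Lambda_0$ cannot decrease $\mathcal R$. At this coupling, $\Lambda_0\le m_0\le m$, so $u\ge\Lambda_0m_0$. Combine Theorem 3 with (3). □

## 6. Discussion

We now compare the results with the work reviewed in Section 3.

(1) *Comparison with the Gershgorin bound.* The Gershgorin bound and Corollary 2 read the same entries. The gain in the former saturates at constant coupling. For $u\ge m^2$, the latter follows the true complexity up to coupling of order $m$. Theorem 1 with $N=1$ shows that this order is the limit for these entries. With $N$ large, it shows that another $mu$ adaptively chosen entries do not raise the limit.

The improvement can be polynomial. Take $\mathcal X=\{-1,1\}$, $K_1=1$, $K_2(x,x')=xx'$, and $\gamma_1=\gamma_2=1$. Suppose that each point makes up at least a third of the unlabeled sample. The term subtracted in the Gershgorin bound is then at most $4/3$, so its estimate of $\mathcal R$ is at least $(6m)^{-1/2}$. On the other hand, $T\succeq I/3$ gives
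$$\mathcal R_\emptyset\le\mathcal R\le(2m(1+\Lambda/3))^{-1/2}.$$
This is $O(1/m)$ when $\Lambda$ has order $m$. The confidence term in (3) is unchanged.

**Remark 1.** Theorem 3 fails for arbitrary samples. Take $N=G=H=k=1$ and $D=2$ in (9), and let $32\eta^{-4}\le\Lambda\le u$. Use distinct identifiers, make all labeled samples plain, and divide the unlabeled samples evenly among the three types. Lemma 3(a) gives $\mathcal R\le7\eta/\sqrt m$. Erasing the marks leaves the labeled rows unchanged, yet Lemma 3(b) then gives $\mathcal R\ge1/\sqrt{8m}$. A bound that uses only the labeled rows and holds for every sample therefore loses any prescribed factor at some constant coupling, whatever $m$ is.

(2) *Comparison with Nyström approximation and subsampling.* Theorem 2(a) needs $O(\Lambda)$ rows for every kernel class, whereas a union bound needs order $\Lambda\ln(e\Lambda N)$. The reason is that restricting the span can only lower the complexity, so it is enough to preserve one nearly optimal pair for each sign vector.

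Dropping columns can raise the complexity, and this must be excluded for all kernels at once. By Theorem 1(b), the resulting factor $\ln N$ is unavoidable. In the range of Corollary 1(a), reading a full principal submatrix therefore costs more than the optimum by a factor of order at least $\min\{u/\Lambda,\ln N\}$ in the worst case.

**Remark 2.** Lemma 1 also applies to training. Suppose that the objective of [1], a nonnegative labeled loss plus $\Psi_U$, has a minimizer. With probability at least $1-\delta$, restricting all expansions to $M\cup J$ raises its minimum by a factor of at most $1+\varepsilon$. At this price, the $m+u$ terms in the representer lemma of [1] can be reduced to $m+q(\Lambda,\varepsilon,\delta)$.

## 7. Conclusion

We have studied how many Gram matrix entries are needed to bound the Rademacher complexity of coregularized multiple kernel learning within a constant factor. For i.i.d. samples with $u\ge m^2$, the labeled rows suffice up to coupling of order $m$. At larger coupling, with $u\ge\Lambda\ln(e\Lambda)$ and $N\ge\Lambda^2$, the worst-case number of further entries has order $\Lambda\min\{u,\Lambda\ln N\}$.

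Our lower bound uses specially constructed finite classes, and particular classes may need fewer entries. We have not determined the exact order for $N$ much smaller than $\Lambda^2$ or for convex kernel classes. The best use of the labeled rows when $u$ is much smaller than $m^2$ also remains open.
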